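# Exact Passive-Aggressive Updates Are Sample-Optimal for Multiclass Classification, and Relaxed Updates Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass Passive-Aggressive (PA) algorithm enforces a margin against one wrong class per round. The Support Class Passive-Aggressive (SPA) algorithm of Matsushima et al. solves the update exactly, against all wrong classes. Both have the same mistake bound $M$, so this bound does not tell us whether exactness helps. We show that it changes the worst-case sample complexity. On $n$ separable examples, the averaged SPA classifier after any number of passes, and its limit, have expected test error at most $2M/(n+1)$. This is optimal up to a constant and independent of the number of classes $K$. With joint feature maps, the same outputs of PA can have error $\Omega(\min\{1,M\log K/n\})$. After one pass the gap is exponential: with four classes and $M=\mathrm{polylog}(n)$, the final PA classifier can be wrong on almost every input. We also prove bounds for SPA-I and SPA-II without separability.

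## 1 Introduction

The PA framework [1] moves the weight vector as little as possible subject to zero loss on the current example. With $K$ classes this is a problem with $K-1$ constraints. The usual multiclass PA algorithm keeps only the most violated one, and its $k$-best variant [3] keeps $k$ of them. Matsushima et al. [2] kept all the constraints, solved the problem in closed form, and called the resulting algorithm SPA.

Their experiments suggest two conclusions: the exact update gives a better classifier than the relaxed one, and after several passes it is as accurate as a batch learner. Their mistake bound explains neither. PA satisfies the same bound, and the usual online-to-batch conversion does not apply once examples are reused.

In this paper we prove worst-case forms of both conclusions. The exact update is a nonexpansive map, so an example can influence the classifier only as much as it has moved the weights. The relaxed update is discontinuous. Tiny updates can record the sample or count the rounds, and then decide the direction or the time of a large update.

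Our contributions are as follows.

- We prove that averaged and converged SPA attain the optimal expected error $O(M/n)$, with no logarithmic factor and no dependence on the dimension, the number of classes or the number of passes. We also give bounds for SPA-I and SPA-II, which were left open in [2].
- We prove that the final classifier of one-pass PA can need $\exp(M^{\Omega(1)})$ examples, even with four classes. For SPA, $\tilde O(M)$ examples suffice by a known result.
- We prove that multi-pass PA loses a factor $\log K$, even with averaging. In particular, it has no generalization bound in terms of $M$ and $n$ alone.

We work with joint feature maps, the setting in which multiclass PA was defined in [1]. Our upper bounds cover the model of [2], which has one weight vector per class. Our lower bounds use features shared between classes, and we do not prove a separation inside that narrower model.

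Sec. 2 defines the algorithms. Sec. 3 establishes the stability of the exact update, and Sec. 4 derives the upper bounds. Sec. 5 proves the lower bounds. We discuss earlier work in Sec. 6 and conclude in Sec. 7.

| Output | SPA, every separable problem | PA, some separable problem |
|---|---|---|
| Final vector, one pass | $\tilde O(M/n)$, by [7] | $1-o(1)$ with $K=4$, $M=O(\log^{14}n)$ |
| Average over $P\ge3$ passes | $\le 2M/(n+1)$ | $\Omega(\min\{1,M\log K/n\})$ |
| Limit over passes | $\le 2M/(n+1)$ | $\Omega(\min\{1,M\log K/n\})$ |

Table 1: Expected test error of the exact and relaxed algorithms

## 2 Passive-Aggressive Algorithms for Multiclass Classification

Let $Y=\{1,\dots,K\}$, and let $\phi(x,v)\in\mathbb R^D$ be the feature vector of an input $x$ and a class $v$. The score of $v$ is $w\cdot\phi(x,v)$, and the class with the highest score is predicted. All ties are broken toward the smallest index. For an example $z=(x,y)$, put

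$$a_v=\phi(x,y)-\phi(x,v),\qquad \ell(w;z)=\max_{v\ne y}\,[1-w\cdot a_v]_+ .$$

We call $a_v$ a *constraint vector* and $w\cdot a_v$ its *margin*. We assume $\|a_v\|\le R$, so $\ell(\cdot;z)$ is convex and $R$-Lipschitz.

The three exact algorithms replace $w$ by the solution $w'$ of

$$
\begin{aligned}
&\text{(SPA)} &&\min_{w'}\ \tfrac12\|w'-w\|^2\quad\text{s.t. }\ell(w';z)=0,\\
&\text{(SPA-I)} &&\min_{w'}\ \tfrac12\|w'-w\|^2+C\ell(w';z),\\
&\text{(SPA-II)} &&\min_{w'}\ \tfrac12\|w'-w\|^2+C\ell(w';z)^2 .
\end{aligned}\tag{2.1}
$$

The model of [2] is $\phi(x,v)=e_v\otimes x$. Its closed-form solution applies whenever, for each $x$, the vectors $\phi(x,1),\dots,\phi(x,K)$ are orthogonal and of equal norm.

PA selects the wrong class $v$ with the highest score and projects onto that one constraint:

$$w'=w+\frac{\ell(w;z)}{\|a_v\|^2}\,a_v.\tag{2.2}$$

The learner receives $n$ independent examples from a distribution $\mathcal D$. It starts at $w=0$ and cycles through them in the order drawn. Let $w_{p,i}$, $0\le i\le n$, be the vector after $i$ rounds of pass $p$. We write

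$$\bar w_P=\frac1{P(n+1)}\sum_{p=1}^P\sum_{i=0}^n w_{p,i},\qquad w_\infty=\lim_{p\to\infty}w_{p,n}.$$

Let $\mathrm{err}(w)$ be the test error under $\mathcal D$, and let $L(w)=\mathbb E_z\,\ell(w;z)$. A mistake has loss at least 1, so $\mathrm{err}(w)\le L(w)$.

A problem is *separable with complexity $M$* if some $u$ has zero loss almost surely and $R^2\|u\|^2\le M$. Necessarily $M\ge1$. This $M$ is the mistake bound of both PA and SPA [1, 2].

## 3 Stability of the Exact Update

Let $\xi=\ell(w';z)$ be the loss after an exact update. The KKT conditions of (2.1) give

$$w'-w=\sum_{v\neq y}\tau_va_v,\qquad\tau_v\ge0,\qquad \tau_v>0\ \Rightarrow\ w'\cdot a_v=1-\xi.\tag{3.3}$$

The classes with $\tau_v>0$ are the support classes. We call $\theta=\sum_v\tau_v$ the *stepsize* of the round, so that $\|w'-w\|\le R\theta$. The remaining conditions are $\xi=0$ for SPA, $\theta\le C$ and $\theta\xi=C\xi$ for SPA-I, and $\theta=2C\xi$ for SPA-II.

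### 3.1 Total stepsize

**LEMMA 3.1.** *For each exact algorithm, every sequence of examples $z_t$ and every vector $u$,*

$$\sum_t\theta_t\bigl(1+\xi_t-2\ell(u;z_t)\bigr)\le2\|u\|^2 .$$

*Proof.* By (3.3) and $u\cdot a_v\ge1-\ell(u;z)$,

$$
\begin{aligned}
\|w-2u\|^2-\|w'-2u\|^2&=\|w'-w\|^2+2(w'-w)\cdot(2u-w')\\
&\ge2\theta\bigl(1+\xi-2\ell(u;z)\bigr).
\end{aligned}
$$

Summing over the rounds, starting from $w=0$, proves the lemma. ∎

On separable data, SPA therefore has $R^2\sum_t\theta_t\le2M$. Its path has finite length, so $w_\infty$ exists. Each training example has zero loss once per pass, so $w_\infty$ has zero training loss.

The same computation applies to PA, with $\theta=\ell(w;z)/\|a_v\|^2\ge\ell(w;z)/R^2$ and with 0 in place of $\xi$. Hence PA also converges to a vector with zero training loss.

### 3.2 Omitting examples

The next lemma is the point at which exactness is needed.

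**LEMMA 3.2.** *Run an exact algorithm on a sequence, and run it again while skipping some rounds. At every time, the distance between the two vectors is at most $R$ times the total stepsize of the first run in the rounds skipped so far.*

*Proof.* Each update in (2.1) is the proximal map of a closed convex function, and is therefore nonexpansive [5]. A round performed by both runs cannot increase their distance. In a skipped round only the first run moves, by at most $R\theta_t$. ∎

## 4 Bound Analysis

We treat the separable case first.

**THEOREM 4.1.** *On a separable problem with complexity $M$, SPA satisfies, for all $n\ge1$ and $P\ge1$,*

$$\mathbb E\,L(\bar w_P)\le\frac{2M}{n+1},\qquad \mathbb E\,L(w_\infty)\le\frac{2M}{n+1}.$$

*Moreover, with probability at least $1-\delta$,*

$$\mathrm{err}(w_\infty)\le\frac{8M\ln(2/\delta)}n .$$

*Proof.* Run an exact algorithm for $P$ passes on $n+1$ independent examples. Let $\alpha_i$ be the total stepsize spent on $z_i$, and let $\xi_{p,i}$ be the loss on $z_i$ just after its update in pass $p$.

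At that same moment, let $\tilde w$ be the vector of the run that always skips $z_i$. It is independent of $z_i$ and has the distribution of $w_{p,i-1}$. By Lemma 3.2,

$$\ell(\tilde w;z_i)\le\xi_{p,i}+R^2\alpha_i .$$

Taking expectations and summing over $i$, we obtain, for every $p\le P$,

$$\sum_{i=0}^n\mathbb E\,L(w_{p,i})\le\mathbb E\sum_{i=1}^{n+1}\bigl(\xi_{p,i}+R^2\alpha_i\bigr).\tag{4.4}$$

For SPA the right side is at most $2M$ by Lemma 3.1. The bound for $\bar w_P$ follows by convexity, and the bound for $w_\infty$ by Fatou's lemma.

For the last claim, let $\alpha_i$ now denote the total stepsize on $z_i$ in the infinite run on $n$ examples. Form a random set $I$ by including each index independently with probability $1/(8M)$. For any fixed sample, $R^2\sum_{i\in I}\alpha_i$ has mean at most $1/4$. It is therefore less than $1/2$ with probability at least $1/2$.

Let $\tilde w$ be the limit of the run that omits the examples in $I$, and put $E=\{z:\ell(\tilde w;z)\ge1/2\}$. On the event just described, Lemma 3.2 gives

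$$|\ell(\tilde w;z)-\ell(w_\infty;z)|<1/2\quad\text{for all }z.$$

Then $E$ contains every example that $w_\infty$ misclassifies, and it contains no training example.

Given $I$, the examples indexed by $I$ are independent of $E$. Hence, for $0<\epsilon<1$,

$$
\begin{aligned}
\tfrac12\Pr[\mathrm{err}(w_\infty)>\epsilon]
&\le\Pr[\mathcal D(E)>\epsilon\text{ and }z_i\notin E\text{ for all }i\in I]\\
&\le\mathbb E(1-\epsilon)^{|I|}\le e^{-n\epsilon/(8M)} .
\end{aligned}
$$

Solving for $\epsilon$ completes the proof. ∎

The expected error is optimal among all learners, including batch learners, by a standard example. For $2\le m=\lfloor M\rfloor\le n+1$, take $m$ orthonormal inputs with random binary labels, and give $m-1$ of them probability $1/(n+1)$ each. Each of these is unseen with probability at least $1/e$. Every learner therefore has expected error at least $(m-1)/(2e(n+1))$.

We now drop separability.

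**THEOREM 4.2.** *For every distribution, every vector $u$, every $C>0$ and every $P\ge1$,*

$$
\begin{aligned}
&\text{(SPA-I)}&&\mathbb E\,L(\bar w_P)\le2\max\{1,CPR^2\}\left(L(u)+\frac{\|u\|^2}{CP(n+1)}\right),\\
&\text{(SPA-II)}&&\mathbb E\,L(\bar w_P)\le(1+2CPR^2)\left(\mathbb E_z\,\ell(u;z)^2+\frac{\|u\|^2}{CP(n+1)}\right).
\end{aligned}
$$

*Proof.* Let $\Theta$ and $\Xi$ be the sums of all $\theta_t$ and all $\xi_t$ in the run on $n+1$ examples. Averaging (4.4) over the passes gives

$$(n+1)\,\mathbb E\,L(\bar w_P)\le\mathbb E\,[\Xi/P+R^2\Theta].$$

For SPA-I, Lemma 3.1 gives $\Theta+C\Xi\le2\|u\|^2+2CP\sum_i\ell(u;z_i)$. The first claim follows because $\Xi/P+R^2\Theta\le\max\{1/(CP),R^2\}(\Theta+C\Xi)$.

For SPA-II, $\theta=2C\xi$ implies $\theta(\xi-2\ell(u;z))\ge-2C\ell(u;z)^2$. Thus $\Theta\le2\|u\|^2+2CP\sum_i\ell(u;z_i)^2$. The second claim follows from $\Xi=\Theta/(2C)$. ∎

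Both bounds depend on $C$ and $P$ only through their product, which acts as an inverse regularization parameter.

## 5 Comparison of Relaxed and Exact Learners

### 5.1 Problem specification

We specify an example by listing its wrong classes in increasing order. The position of the true class is arbitrary. Any list of constraint vectors can be realized by taking $\phi(x,y)=0$ and $\phi(x,v)=-a_v$.

We use one general property of PA. Since (2.2) is a projection, it never increases the distance to a vector that has zero loss on the current example. In particular, $\|w\|\le2\|u\|$ throughout a separable run.

### 5.2 One pass

SPA is stochastic gradient descent with step 1 on the convex, 1-smooth loss $\frac12\mathrm{dist}(w,\{\ell(\cdot;z)=0\})^2$. For such losses with a common minimizer $u$, the last of $n$ steps from 0 has expected excess risk at most $3\|u\|^2/\sqrt n$ [6], and at most $\|u\|^2\,\mathrm{polylog}(n)/n$ [7]. A mistake makes the distance at least $1/R$. Hence SPA has $\mathbb E\,\mathrm{err}(w_{1,n})=\tilde O(M/n)$.

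**THEOREM 5.1.** *For every sufficiently large $n$, there is a separable four-class problem with complexity $M=O(\log^{14}n)$ on which PA has $\mathrm{err}(w_{1,n})=1-o(1)$ with probability $1-o(1)$.*

The idea is to let increasingly frequent examples move the weights along a path that ends at a bad classifier. Tiny updates count the rounds, and the choice of the wrong class delays each move until its scheduled time.

*Proof.* Put $q=\lceil\log_2n\rceil$. Let $G$ be the largest integer with $q^6(2^G-1)\le n-1$, and put $N=Gq\le q^2$. For $1\le s\le N$, we say that step $s$ belongs to arc $g(s)=\lceil s/q\rceil$. All implied constants are absolute. We first construct the path.

**LEMMA 5.1.** *Some Euclidean space $V$ contains points $\pi_0,\dots,\pi_N$ and vectors $a_1,\dots,a_N,a_*,u_0$ with the following properties, where $H_s=\{w:w\cdot a_s\ge1\}$.*

- (a) *$\|a_s\|=\Theta(1/q)$, and $\pi_j\cdot a_s=1+O(1/q)$ for all $j$.*
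- (b) *The projection of $\pi_{s-1}$ onto $H_s$ is $\pi_s$, and $1-\pi_{s-1}\cdot a_s=\Theta(q^{-2})$.*
- (c) *$\pi_j\in H_s$ for $j\ge s$.*
- (d) *$\pi_j\cdot a_s\ge1+\Omega(q^{-2})$ for $j\le(g(s)-2)q$.*
- (e) *$\|a_*\|=O(q)$, $\pi_j\cdot a_*\ge3$ for $j<N$, and $\pi_N\cdot a_*=-2+o(1)$.*
- (f) *$\|u_0\|=2q^3$, $u_0\cdot a_s\ge3/2$, $u_0\cdot a_*\ge1$, and $u_0\cdot\pi_0\ge\|\pi_0\|^2+1$.*

*Proof.* Take orthonormal vectors $b,e_1,\dots,e_{G+1}$. Let $\Delta$ be a right angle divided by $q$, and put $\rho=\cos\Delta-\Delta^2$. Then $\rho^N=\Omega(1)$. Set $v_0=e_1$, and for $s=(g-1)q+k$ with $1\le k\le q$, set

$$v_s=\cos(k\Delta)e_g+\sin(k\Delta)e_{g+1},\qquad v_s'=-\sin(k\Delta)e_g+\cos(k\Delta)e_{g+1}.$$

Define $\pi_j=\rho^jv_j+(q^3+jq^{-3})b$. The increments are

$$d_s=\pi_s-\pi_{s-1}=\rho^{s-1}(\sin\Delta\;v_s'-\Delta^2v_s)+q^{-3}b .$$

Thus $\|d_s\|=\Theta(1/q)$ and $d_s\cdot\pi_s=1+O(q^{-2})$. Put $a_s=d_s/(d_s\cdot\pi_s)$. This gives (b), and (a) follows from $\|\pi_j-\pi_s\|\le3$.

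Next,

$$d_s\cdot(\pi_j-\pi_s)=\rho^{s-1}\Bigl[\rho^j\sin\Delta\,(v_s'\cdot v_j)+\Delta^2(\rho^s-\rho^jv_s\cdot v_j)\Bigr]+(j-s)q^{-6}.$$

If $j\ge s$, then $v_s'\cdot v_j\ge0$ and all terms are nonnegative, which proves (c). If $j\le(g(s)-2)q$, then $v_j$ is orthogonal to $v_s$ and $v_s'$. The expression is then at least $\rho^{2N}\Delta^2-q^{-4}$, which proves (d).

Put $f=\rho^{-N}(e_{G+1}-e_G)$. We have $f\cdot\pi_N=1$, and $f\cdot\pi_j\le0$ for $j\le N-q$. For $1\le k\le q$,

$$f\cdot\pi_{N-k}=\rho^{-k}(\cos k\Delta-\sin k\Delta)\le\bigl(1+O(k/q^2)\bigr)(1-k/q)\le1-\frac1{2q}.$$

Hence $a_*=(10q-2)q^{-3}b-10qf$ satisfies (e). Finally, $u_0=2q^3b$ satisfies (f). ∎

*The distribution.* Put $\lambda_g=q^52^{G-g}$. Divide the last $q^6(2^G-1)$ rounds into consecutive windows $I_1,\dots,I_N$ with $|I_s|=\lambda_{g(s)}$. Let $t_s\ge2$ be the first round of $I_s$, and put $\gamma_s=1-\frac32\,2^{-t_s}$.

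An example of type $s$ is drawn with probability $q/\lambda_{g(s)}$. These probabilities sum to at most $2q^{-3}$, and the rest goes to a type $*$. Each type has $n^3$ equally likely copies.

Add to $V$ new orthonormal vectors $r$ and $c$, and one further orthonormal vector $h$ for each copy. The three constraint vectors of a copy are as follows, where $\varepsilon\in(0,1/2)$ is fixed below.

| Type | First | Second | Third |
|---|---|---|---|
| $s$ | guard: $a_s+q^4h$ | release: $a_s+\varepsilon(\gamma_sr-c)$ | tick: $c+h$ |
| $*$ | start: $(\pi_0+r)/\Vert\pi_0+r\Vert^2$ | guard: $a_*+q^4h$ | tick: $c+h$ |

Table 2: Constraint vectors of the four-class problem

By (f), $u=u_0+c$ has zero loss. Since $R=O(q^4)$, the complexity is $O(q^{14})$.

The *active period* of type $s$ runs from the first window of arc $g(s)-1$ to the end. If $g(s)=1$, it consists of all rounds. Its length is at most $4q\lambda_{g(s)}$, by the maximality of $G$ when $g(s)=1$. With probability $1-o(1)$, the following four events hold.

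1. Round 1 has type $*$.
2. No copy is drawn twice.
3. Each type $s$ is drawn in the second half of $I_s$.
4. Each type $s$ is drawn at most $10q^2$ times in its active period.

Indeed, their failure probabilities are at most $2q^{-3}$, $1/n$, $q^2e^{-q/3}$ and $q^2e^{-q^2}$. The last is a Chernoff bound with mean at most $4q^2$. We assume all four events from now on. In particular, $w\cdot h=0$ whenever a copy is drawn.

*Counting the rounds.* Round 1 uses the start vector and sets $w=\pi_0+r$. By (a) and (e), every constraint vector has a nonnegative inner product with $\pi_0+r$. The start constraint is therefore never violated again.

Put $\eta=2^{-n}/(8n)$. Because $\|w\|\le2\|u\|$, we can fix $\varepsilon$ so small that the margin of each release vector is within $\eta$ of $w\cdot a_s$, and each release update is within $\eta$ of the projection onto $H_s$.

A tick halves $1-w\cdot c$, and guards change neither $w\cdot c$ nor $w\cdot r$. After $k$ ticks we thus have

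$$|w\cdot r-1|\le2^{-n}/8,\qquad|w\cdot c-(1-2^{-k})|\le2^{-n}/8 .$$

It follows that the tick constraint is always violated, by at most $2^{1-k}$. It also follows that the release vector of type $s$ has a strictly smaller margin than its guard if $k\ge t_s$, and a strictly larger margin otherwise.

*Following the path.* Let $\omega$ be the component of $w$ in $V$. We show by induction over the rounds that there is an index $j$, equal to 0 after round 1, with these properties:

- (i) $\|\omega-\pi_j\|\le q^{-3/2}$.
- (ii) The index increases from $s-1$ to $s$ during $I_s$, and makes no other change.
- (iii) As long as $j<N$, at most $11q^4$ rounds have not been ticks.

By (i), replacing $\omega$ with $\pi_j$ changes $w\cdot a_s$ by $O(q^{-5/2})$ and $w\cdot a_*$ by $o(1)$.

If type $s$ is drawn before its active period, then (ii) and (d) show that only its tick constraint is violated. By (e), the same holds for type $*$ while $j<N$. Until $j=N$, there are therefore at most $1+10q^2N$ other rounds, which proves (iii).

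Suppose a release vector of type $s$ is used. Then $k\ge t_s$, so $I_s$ has begun and $j\ge s-1$. If $j=s-1$, we increase $j$ to $s$. Otherwise we leave it unchanged. By (b), (c) and the nonexpansiveness of projection, $\|\omega-\pi_j\|$ grows by at most $\eta$ in either case.

Now suppose type $s$ is drawn in the second half of $I_s$ while $j=s-1$. By (iii),

$$k\ge t_s+q^5/2-11q^4-2\ge t_s+q^4 .$$

By (b), the release constraint is violated by $\Omega(q^{-2})$. This exceeds the violations of both the guard and the tick, so the release vector is used. Together with the third event, this proves (ii).

It remains to account for the guards. By (a) and (e), a guard has loss $O(1)$, so its update moves $\omega$ by $O(q/q^8)$. There are at most $11q^4$ guard updates before $j=N$. There are at most $q^5$ afterwards, since $j$ reaches $N$ in the last window. Ticks do not move $\omega$. Hence

$$\|\omega-\pi_j\|\le O(q^{-2})+n\eta\le q^{-3/2},$$

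which proves (i) and closes the induction.

After round $n$ we have $j=N$, so $w\cdot a_*<0$ by (e). Every unseen copy of type $*$ has a guard with negative margin and is misclassified. These copies have total probability at least $(1-2q^{-3})(1-n^{-2})$. ∎

The worst-case sample complexity of the final one-pass PA classifier is therefore $\exp(\Omega(M^{1/14}))$. We have not optimized the exponent.

### 5.3 Several passes

After one pass, averaging repairs PA through the usual online-to-batch conversion. The next theorem shows that this repair fails when the data are reused. On its problems, the exact update is the closed form of [2].

**THEOREM 5.2.** *There is an absolute constant $c_0>0$ such that, for all $n\ge1$, $K\ge64$ and $M\ge2052$, some separable $K$-class problem with complexity $M$ has the following properties. For each input, the class features are orthogonal and of equal norm. PA satisfies*

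$$\mathbb E\,\mathrm{err}(w)\ge c_0\min\left\{1,\frac{M\log K}n\right\}$$

*for $w=w_{P,n}$ with any $P\ge2$, for $w=\bar w_P$ with any $P\ge3$, and for $w=w_\infty$.*

*Proof.* Put

$$m=\min\{n,\lfloor\log_2K\rfloor-1\},\qquad B=\min\{\lfloor M/2052\rfloor,\lfloor n/m\rfloor\}.$$

The problem has $B$ blocks in mutually orthogonal subspaces. We describe one block.

*The distribution.* Take unit vectors $b$, $c$, $p_1,\dots,p_m$, and $e_J,g_J$ for all $J\subseteq\{1,\dots,m\}$. They are pairwise orthogonal, except that

$$p_j\cdot e_J=2^{-m}\qquad(j\in J).$$

Such vectors exist because their Gram matrix is strictly diagonally dominant. The vectors $f_J=(e_J+g_J)/\sqrt2$ are orthonormal. A *private* feature is a new unit vector, orthogonal to all others and used for only one input and class.

The block has $m+1$ inputs, each of probability $1/(4n)$.

- For $x_j$, the true class has feature $b$. The wrong classes have, in order, the feature $p_j$, then private features, and finally the features $-g_J$ with $j\in J$. There is room for at least $4m$ private features.
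- For $x_*$, all features are divided by 32. Before this scaling, the true class has feature $c$. The wrong classes have one private feature, then all $f_J$ in order of nonincreasing $|J|$, and then at least eight more private features.

The vector $u_0=b+32c$ gives every constraint of the block margin exactly 1, and $\|u_0\|^2=1025$. The remaining probability goes to one input whose features are all private. Since $R^2=2$, the complexity is at most $2(1025B+1)\le M$.

Call a block *good* if $x_*$ is drawn exactly once and $x_1,\dots,x_m$ are drawn at most $m/2$ times in total. The first condition has probability at least $3/16$. Given it, the expected number of the other draws is at most $m/4$. By Markov's inequality, a block is good with probability at least $3/32$.

Fix a good block. Let $U$ be the set of indices $j$ for which $x_j$ is unseen, so that $|U|\ge m/2$.

*The first eight passes.* We claim that every visit to the block selects the first wrong class with score 0, that no class with feature $-g_J$ is selected, and that a class with feature $f_J$ is selected only when $J\subseteq U$. Under this claim, each visit to an $x_j$ halves $1-w\cdot b$, and each visit to $x_*$ halves $1-w\cdot c/32$. In particular, all these updates are nonzero. We verify the claim by induction over the visits.

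For a seen input $x_j$, updates with $J\subseteq U$ affect none of its scores. Its visits, of which there are at most $4m$, therefore select $p_j$ and then successive private features. A selected class gets a negative score, and all its other wrong classes keep score 0.

The input $x_*$ selects its first private feature in pass 1. By the end of that pass, a positive multiple of $p_j$ has been subtracted from $w$ for every $j\notin U$. From then on, a feature $f_J$ that has not been selected has score 0 if $J\subseteq U$, and a negative score otherwise. Selected features have negative scores, and an unused private feature always remains. This proves the claim.

In pass 2, the input $x_*$ thus selects $f_U$. Its loss is $1/2$, so the update is $8(c-f_U)$. From that moment to the end of pass 8,

$$w\cdot(b+g_U)\le1-4\sqrt2 .\tag{5.5}$$

Before that moment, the same quantity is at most 1.

*The later passes.* Let $w^\circ$ be the component of $w$ in this block after pass 8. Every training example of the block has loss at most $2^{-8}$, so $w^\circ+2^{-8}u_0$ has zero loss on all of them. The distance to this vector never increases. All later components therefore lie within $2^{-7}\|u_0\|<0.26$ of $w^\circ$.

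With (5.5), this gives $w\cdot(b+g_U)\le-4$ at all times from the end of pass 2, and in the limit. For $P\ge3$ it also gives

$$\bar w_P\cdot(b+g_U)\le\frac{2-4(P-2)}P<0 .$$

The vector $b+g_U$ is a constraint vector of every $x_j$ with $j\in U$. Each output in the theorem misclassifies all these inputs, so a good block contributes at least $m/(8n)$ to its error. Hence

$$\mathbb E\,\mathrm{err}(w)\ge\frac{3Bm}{256\,n}.$$

The theorem follows because $Bm=\Omega(\min\{n,M\log K\})$. ∎

With $M=2052$ and $K=2^{n+6}$, PA reaches zero training loss while its expected test error stays above a constant. On the same problem, SPA has expected error $O(1/n)$.

For $w_\infty$ and $K\ge n$, the order in Theorem 5.2 is tight. Standard covering bounds [13] give error $O(M\log(nK)/n)$, with high probability, for all vectors with zero training loss and norm at most $2\|u\|$.

Keeping a bounded number of constraints does not avoid either lower bound. If every wrong class is replaced by $k$ consecutive copies, projection onto the $k$ most violated constraints coincides with (2.2). Both error bounds then hold for the $k$-best update, with $k$ times as many wrong classes.

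## 6 Related Work

Exact projections onto multiclass and ranking constraints appear in [4] and [2]. Other benefits of exact updates have been established in terms of robustness to the stepsize [19] and regret for slowly changing losses [20]. To our knowledge, no separation in sample complexity between exact and relaxed multiclass PA was known.

The use of nonexpansiveness in Lemma 3.2 follows Hardt, Recht and Singer [8]. Bounds that charge an example for its own updates appear in [9, 10]. For the squared distance loss, those bounds grow with the number of passes. Lemma 3.1 removes this growth, and is a form of the classical finite-length property of projections onto sets with a common interior [5].

The expectation bound of Theorem 4.1 parallels the leave-one-out bound for the SVM [11]. Hanneke and Kontorovich [12] obtained optimal PAC bounds for the binary SVM and the cycling perceptron through stable compression, with a better dependence on $\delta$ than ours. Our random-deletion argument is a fractional analogue of that approach. It allows the learner to update on every example.

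Daniely and Shalev-Shwartz [14] showed that empirical risk minimizers with joint feature maps can lose a factor $\log K$ that compression-based learners avoid. Theorem 5.2 shows that PA itself suffers this loss. The instability of subgradient steps was studied in [15]. The idea of recording a sample and then steering toward a bad solution comes from lower bounds in stochastic convex optimization [16, 17]. Here it must work on data with a margin, and with stepsizes determined by the loss.

The positive result for the final one-pass SPA vector is due to [6, 7]. The use of a maximum of linear functions to schedule harmful steps appears in the last-iterate lower bounds of [18]. Rotating a vector through many nearly parallel constraints, as in Lemma 5.1, is a device from the study of alternating projections [21, 22].

## 7 Conclusion

We showed that solving the multiclass PA update exactly has statistical consequences that its mistake bound does not reveal. Averaged SPA attains the optimal expected error after any number of passes, and so does its limit. The relaxed algorithm can need exponentially more examples after one pass, and it can overfit from the second pass on.

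Both lower bounds are worst-case constructions in exact arithmetic, and both rely on very small updates and shared features. It remains to determine the gap when each class has its own weight vector, and to bound the final SPA vector after a fixed number $P\ge2$ of passes.
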